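# The Exact Pseudo-Regret Constant for $k$-Armed Bandits with Costly Observations and Reactive Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that pays for feedback often cannot hide when it asks for it. In a bandit with $k$ arms, horizon $T$ and a cost $c$ per observed reward, the best possible regret is known to have order $(ck)^{1/3}T^{2/3}$. We determine the leading constant when the horizon is known and rewards may react to past label requests. For every fixed $k\ge2$ and $c>0$, the minimax pseudo-regret is $(C_k+o(1))c^{1/3}T^{2/3}$ as $T\to\infty$, where $C_k$ is the value of an explicit control problem for $k$ Brownian motions. We show that $C_2=(3/\pi)^{2/3}$ and that $C_k$ lies within $2.3k^{-1/6}$ of $(81k/16)^{1/3}$. The lower bound uses only nearly fair coins whose biases depend on past labels, with the same coin best in every round. It holds even if the learner can buy observations of arms that it does not play.

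## 1 INTRODUCTION

Reliable feedback often has to be purchased. A platform pays a reviewer to check a moderation decision, and a regulator pays for an audit. Tucker et al. [2023] model this as Bandits with Costly Reward Observations (BwCRO). They prove an $\Omega(c^{1/3}T^{2/3})$ lower bound and give two algorithms, Worth-it-Width and Fixed N, that match it in $c$ and $T$ up to logarithmic factors.

Both algorithms collect labels and then commit, relying on the later rewards to behave like the earlier ones. However, the people being reviewed may notice the reviews and respond to them. We ask how good a guarantee can be if it has to hold for such rewards too, and we answer exactly to leading order.

- For every number of arms, we prove that the normalized minimax pseudo-regret converges, and we identify its limit $C_k$ (Theorem 1).
- We evaluate $C_k$ in closed form for two arms, and up to a vanishing additive error for many arms (Theorem 2).
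- For two arms, we show that a fixed number of labels scheduled in advance cannot reach this constant, and that stationary rewards allow a smaller one when $c\ge1/4$ (Theorem 3).

The lower bound turns the Worth-it-Width idea against the learner. That algorithm stops labeling once the remaining uncertainty is too small to justify the price. Our environment hides one good coin and keeps adjusting the biases so that a label on *any* arm is worth slightly less than its price. It also keeps the posterior means of all arms equal. The learner therefore gains nothing from its choice of arm or from its choice of labels.

## 2 RELATED WORK

**Costly observations.** Krueger et al. [2016] and Schulze and Evans [2018] study paying for rewards in reinforcement learning. Label efficient prediction uses a budget in place of a price [Cesa-Bianchi et al., 2005]. For its bandit version, Audibert and Bubeck [2010] obtain pseudo-regret $O(T\sqrt{k/n})$ with $n$ labels, which gives $O((ck)^{1/3}T^{2/3})$ after choosing $n$. Seldin et al. [2014] allow any set of arms to be observed at a price and prove a lower bound of this order. Tsuchiya and Ito [2024] give simultaneous stochastic and adversarial guarantees in that model. These are the closest results to ours, and they all leave the leading constant undetermined.

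For stationary rewards, Adusumilli [2022] solves a two-armed minimax problem with sampling costs in the diffusion limit. Harding and Kandasamy [2025] bound related risks for best arm identification.

**Exact constants.** Cover [1965] found the minimax regret for two experts with free feedback. Drenska and Kohn [2020] describe the expert problem by a partial differential equation, and Kobzar et al. [2020] derive regret bounds from its subsolutions and supersolutions. We follow that outline with a different equation and a different adversary.

**Techniques.** Revealing a hidden state through a controlled posterior martingale is an idea from repeated games with incomplete information [Mertens and Zamir, 1976], as is the use of convex duality to analyze it [De Meyer, 1996]. The exponent $2/3$ also occurs in such games [Zamir, 1973]. Zimmert and Lattimore [2019] use a related duality for bandits. Our smoothing argument follows Krylov [1999]. Our explicit potential is built from the Barenblatt solution of the fast diffusion equation [Vázquez, 2006].

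## 3 COSTLY OBSERVATIONS WITH REACTIVE REWARDS

### 3.1 SETTING

The learner knows $k$, $c$ and $T$. In round $t$ the environment chooses rewards $r_t\in[0,1]^k$. Simultaneously, the learner chooses an arm $A_t$ and a set $O_t$ of arms to label. It earns $r_{t,A_t}$, pays $c|O_t|$, and sees only $(r_{t,i})_{i\in O_t}$. In BwCRO we require $O_t\subseteq\{A_t\}$. In the *paid observations* model of Seldin et al. [2014], $O_t$ is arbitrary.

A *reactive environment* may randomize and may depend on all earlier rewards, plays and label requests. Throughout, regret means the pseudo-regret

$$\mathrm{Regret}_T=\max_{j}\ \mathbb E\sum_{t=1}^T\big(r_{t,j}-r_{t,A_t}+c|O_t|\big).$$

For stationary rewards this is the usual expected regret including label costs.

A *reactive coin environment* is a special case that is much closer to the stationary model. Its rewards lie in $\{0,1\}$, their conditional law depends only on $t$ and the labels bought so far, and one fixed arm has the largest conditional mean in every round, with ties allowed.

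### 3.2 THE EXACT REGRET CONSTANT

Labeling arm $i$ at rate $p_i$ costs $p_i$ per unit time, after rescaling. It also adds variance $1/(4p_i)$ per unit time to the estimate of that arm's total reward. This suggests the constant

$$C_k=\inf_{p}\ \mathbb E\left[\max_{1\le i\le k}\int_0^1\frac{dB_i(t)}{2\sqrt{p_i(t)}}+\sum_{i=1}^k\int_0^1p_i(t)\,dt\right].\tag{1}$$

Here $B$ is a standard $k$-dimensional Brownian motion. The infimum is over progressively measurable processes $p$ whose coordinates are positive, bounded, and bounded away from zero.

**Theorem 1** (Exact Regret Constant). *Fix $k\ge2$ and $c>0$. The minimax regret $R_T$ over reactive environments satisfies*

$$\lim_{T\to\infty}\frac{R_T}{c^{1/3}T^{2/3}}=C_k.$$

*This holds in both BwCRO and the paid observations model. It remains true if the environment is restricted to reactive coin environments.*

The proof also gives an $M$-step recursion that approximates $C_k$ to within $O_k(M^{-1/8})$.

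Our explicit bounds use the *cycloid* $u:[0,1]\to[0,1/\pi]$, defined by

$$u\left(\frac{\varphi-\sin\varphi}{2\pi}\right)=\frac{1-\cos\varphi}{2\pi},\qquad 0\le\varphi\le2\pi.$$

**Theorem 2** (Value of the Constant). *We have $C_2=(3/\pi)^{2/3}\approx0.9697$. For every $k\ge2$ and every real $m\in[1,k)$,*

$$\left(\frac{9\pi}{4m^2}\right)^{1/3}\left(k\,u\Big(\frac mk\Big)-\frac1\pi\right)\le C_k\le\left(\frac{9\pi(k-1)}{4k}\right)^{1/3}k\,u\Big(\frac1k\Big).\tag{2}$$

*Consequently,*

$$\left(\frac{81k}{16}\right)^{1/3}-\frac{2.3}{k^{1/6}}\le C_k\le\left(\frac{81(k-1)}{16}\right)^{1/3}.\tag{3}$$

With $m=1$, the two sides of (2) differ by less than $0.62$ for every $k$.

### 3.3 POTENTIALS AND THE ALGORITHM

We use the scales

$$L=c^{1/3}T^{2/3},\qquad\eta=(c/T)^{1/3},\qquad\nu=\frac{L}{cT},\qquad s_t=1-\frac tT.$$

They describe the regret, the reward gap, the labeling probability and the remaining time. Note that $L=T\eta$, $L\eta^2=c$, $\nu\eta=1/L$ and $\nu\eta^2=1/T$.

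For a positive semidefinite matrix $H$, define

$$F(H)=\sum_{i=1}^k\sqrt{H_{ii}/2}=\inf_{p\in(0,\infty)^k}\sum_{i=1}^k\left(p_i+\frac{H_{ii}}{8p_i}\right).$$

**Definition 1** (Potentials). *Let $I$ be a compact interval. A function $f:I\times\mathbb R^k\to\mathbb R$ is a potential if:*

1. *each $f(s,\cdot)$ is convex and $C^3$, with gradient in the probability simplex;*
2. *its second and third $x$-derivatives are bounded, and $f$ and $\nabla^2f$ are Lipschitz in $s$, uniformly in $x$;*
3. *$f$ is $C^{1,2}$ on each of finitely many closed time intervals covering $I$.*

*It is a subsolution if $\partial_sf\le F(\nabla^2f)$, and a supersolution if $\partial_sf\ge F(\nabla^2f)$.*

Since $|F(H)-F(H')|\le k\|H-H'\|^{1/2}$, a subsolution satisfies

$$f(s_{t-1},x)-f(s_t,x)\le\frac1TF\big(\nabla^2f(s_t,x)\big)+O(T^{-3/2})\tag{4}$$

uniformly in $t$ and $x$. A supersolution satisfies the reverse inequality.

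Every subsolution yields a hard environment, and every supersolution yields the following BwCRO algorithm.

**Algorithm 1** (Curvature Labeling). Take a supersolution $f$ and $\epsilon>0$. Start from $x_0=0$. In round $t$, let $g=f(s_t,\cdot)$ and evaluate its partial derivatives $g_i$ and $g_{ii}$ at $x_{t-1}$.

1. Set $p_i=\sqrt{g_{ii}/8}+\epsilon$ and $q_i=(1-2k\nu\epsilon)g_i+2\nu\epsilon$.
2. Play $A_t\sim q$, and request its label with probability $\nu p_{A_t}/q_{A_t}$.
3. If arm $i$ was labeled, set $x_t=x_{t-1}+\eta(r_{t,i}-\frac12)e_i/p_i$. Otherwise set $x_t=x_{t-1}$.

Lemma 2 shows that these are valid probabilities for large $T$. With the explicit potential of Appendix A.2, Algorithm 1 comes arbitrarily close to the upper bound in (2) and solves only one scalar equation per round. For two arms, its labeling rate is, apart from the floor $\epsilon$, proportional to a Cauchy density in the estimated reward difference.

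### 3.4 THE ROLE OF ADAPTIVE LABELING AND STATIONARITY

Fixed N shows that non-adaptive labeling attains the optimal rate for stationary rewards. With reactive rewards it cannot attain the optimal constant, even if its labels are spread randomly over the horizon.

**Theorem 3** (Two-Armed Separations). *Consider BwCRO with $k=2$.*

*(a) Suppose that an algorithm labels exactly $N$ rounds, where $N$ is deterministic and the set of rounds is drawn before play begins. Then some reactive environment forces regret at least $\frac32\pi^{-1/3}L-2c$, where $\frac32\pi^{-1/3}\approx1.024>C_2$.*

*(b) For fixed $c\ge1/4$, there is an algorithm with regret at most $(0.58+o(1))L$, uniformly over stationary reward distributions on $[0,1]$.*

## 4 CONCLUSION

The $c^{1/3}T^{2/3}$ guarantee for BwCRO extends to reactive rewards, and $C_k$ is exactly how far its leading constant can be lowered there. We have a closed form only for $k=2$. Our limits hold with $k$ and $c$ fixed, and they concern pseudo-regret. The lower bound needs the environment to see past label requests, so it does not determine the constants for stationary or oblivious rewards.

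## A APPENDIX

### A.1 PROOF OF THEOREM 1

We first turn subsolutions into lower bounds and supersolutions into upper bounds. We then obtain both from a single recursion, which shows that the bounds meet.

**Lemma 1** (Coin Lower Bound). *Let $f$ be a subsolution on $[0,1]$ with $f(0,x)\le\max_ix_i$, and let $\theta\in(0,1)$. For all large $T$ there are $k$ reactive coin environments such that every paid observations algorithm has regret at least $\theta Lf(1,0)-o(L)$ in one of them. All their conditional means are $\frac12+O(\eta)$, with a constant depending on $f$ and $\theta$.*

*Proof.* We use the convex dual of $f$ to measure how much regret can still be extracted from the learner's uncertainty. We then choose the biases so that a label lowers this quantity by no more than the label costs.

**The dual potential.** Choose $\kappa>0$ so small that $\alpha=\sqrt2\,\theta(1+k\kappa)<\sqrt2$. Since $f$ is Lipschitz in $s$, there is $K\ge1$ with $f(s,x)\le\max_ix_i+K$. Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$, and put

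$$\zeta=\frac{\kappa^2}{8K},\qquad\hat f(s,x)=f(s,x)+\frac\zeta2|\Pi x|^2.$$

For any $w\in\mathbb R^k$ with $\sum_jw_j=1$, possibly with negative entries, define

$$U(s,w)=\min_x\big\{\hat f(s,x)-\langle w,x\rangle\big\}.$$

The objective is unchanged by adding a multiple of $\mathbf 1$ to $x$, and it is strongly convex on $\mathbf 1^\perp$. Let $x(s,w)$ be its minimizer in $\mathbf 1^\perp$, and let $H(s,w)=\nabla^2\hat f(s,x(s,w))$. This matrix is bounded, satisfies $H\mathbf 1=0$, and is at least $\zeta$ on $\mathbf 1^\perp$. We write $H^{-1}$ for its inverse on that subspace.

We need three properties of $U$.

- At $w_0=\nabla f(1,0)$ the minimizer is $0$, so $U(1,w_0)=f(1,0)$.
- We have $U(s,w)\le0$ if $s=0$ or if some $w_j\le-\kappa/2$. In the first case take $x=0$. In the second take $x=-\frac{\kappa}{2\zeta}e_j$, which gives $U\le K-\kappa^2/(8\zeta)=0$.
- By the inverse function theorem, $U(s,\cdot)$ has Hessian $-H^{-1}$ along $\mathbf 1^\perp$. This Hessian is Lipschitz in $w$, uniformly in $s$, because $x(s,\cdot)$ is $(1/\zeta)$-Lipschitz and $f$ has bounded third derivatives.

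**The environments.** Each environment maintains a vector $w_t$, starting from $w_0$. Call round $t$ *active* if every coordinate of $w_{t-1}$ exceeds $-\kappa/2$. In an active round, put $H=H(s_t,w_{t-1})$ and

$$d^{(i)}=\alpha\eta\,\frac{He_i}{\sqrt{H_{ii}}},\qquad i=1,\dots,k.$$

In other rounds put $d^{(i)}=0$. Each $d^{(i)}$ lies in $\mathbf 1^\perp$ and has norm at most $\alpha\eta\|H\|^{1/2}$. Take $T$ large enough that this is at most $\kappa/(4k)$.

Environment $j$ sets $r_{t,i}=(1+\xi_i)/2$, where $\xi\in\{-1,1\}^k$ has probability

$$2^{-k}\left(1+\frac{\sum_i\xi_id^{(i)}_j}{w_{t-1,j}+\kappa}\right).\tag{5}$$

It then updates $w_t=w_{t-1}+\sum_{i\in O_t}\xi_id^{(i)}$. The bound on $d^{(i)}$ keeps $w_{t,j}+\kappa$ positive and makes (5) a distribution. Once a round is inactive, all later rounds are inactive.

The mean of arm $i$ in environment $j$ is

$$\frac12+\frac{d^{(i)}_j}{2(w_{t-1,j}+\kappa)}=\frac12+O(\eta).$$

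Cauchy–Schwarz gives $H_{ij}/\sqrt{H_{ii}}\le\sqrt{H_{jj}}$, so $d_j^{(i)}\le d_j^{(j)}$. Hence arm $j$ is best in every round.

**What does the learner know?** Draw the environment $J$ with $\Pr(J=j)=(w_{0,j}+\kappa)/(1+k\kappa)$. Let $\mathcal F_t$ contain the learner's random seed and its observations through round $t$. We claim that

$$\Pr(J=j\mid\mathcal F_t)=\frac{w_{t,j}+\kappa}{1+k\kappa}.$$

Assume this at time $t-1$. By (5), the joint conditional probability of $J=j$ and the observed signs is

$$2^{-|O_t|}\,\frac{w_{t-1,j}+\kappa+\sum_{i\in O_t}\xi_id_j^{(i)}}{1+k\kappa}.$$

Summing over $j$ gives $2^{-|O_t|}$, and Bayes' rule proves the claim. The same sum with all $k$ signs shows that $\xi$ is uniform given $\mathcal F_{t-1}$. In particular, the learner's expected reward is $1/2$ whichever arm it plays.

**Regret in an active round.** We therefore have

$$\begin{aligned}
\mathbb E[r_{t,J}-r_{t,A_t}\mid\mathcal F_{t-1}]&=\frac{\sum_jd_j^{(j)}}{2(1+k\kappa)}&&\text{by the posterior formula}\\
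&=\frac{\theta L}{T}F(H)&&\text{since }d_j^{(j)}=\alpha\eta\sqrt{H_{jj}}\\
&\ge\theta L\big(U(s_{t-1},w_{t-1})-U(s_t,w_{t-1})-O(T^{-3/2})\big).
\end{aligned}$$

For the last line, use $x(s_t,w_{t-1})$ as a candidate in the minimum defining $U(s_{t-1},w_{t-1})$. Then apply (4) and $\nabla^2f\preceq\nabla^2\hat f$.

**What is a label worth?** The signs are conditionally independent and fair, and $(d^{(i)})^\top H^{-1}d^{(i)}=\alpha^2\eta^2$. For large $T$, it follows that

$$\begin{aligned}
U(s_t,w_{t-1})-\mathbb E[U(s_t,w_t)\mid\mathcal F_{t-1}]&\le|O_t|\big(\alpha^2\eta^2/2+O(\eta^3)\big)&&\text{by Taylor's theorem}\\
&\le|O_t|\,c/L&&\text{since }\alpha^2<2\text{ and }\eta^2=c/L.
\end{aligned}$$

**Conclusion.** Since $\theta<1$, the expected regret of an active round, including label costs, is at least

$$\theta L\big(U(s_{t-1},w_{t-1})-\mathbb E[U(s_t,w_t)\mid\mathcal F_{t-1}]-O(T^{-3/2})\big).$$

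Inactive rounds have nonnegative expected regret. The sum over active rounds telescopes from $f(1,0)$ to a nonpositive value. The regret averaged over $J$ is thus at least $\theta L(f(1,0)-O(T^{-1/2}))$. □

**Lemma 2** (Regret of Curvature Labeling). *Run Algorithm 1 in rounds $t_0<t\le t_1$ with a supersolution $f$ on $[s_{t_1},s_{t_0}]$. For large $T$ the algorithm is well defined. In any reactive environment, conditionally on the history through round $t_0$,*

$$\mathbb E\left[f(s_{t_1},x_{t_1})+\frac1L\sum_{t_0<t\le t_1}\Big(\frac12-r_{t,A_t}+c|O_t|\Big)\right]\le f(s_{t_0},x_{t_0})+\frac{t_1-t_0}{T}\Big(k\epsilon\Big(1+\frac2c\Big)+o(1)\Big).$$

*The threshold on $T$ and the $o(1)$ term depend only on $k$, $c$, $\epsilon$ and the bounds in Definition 1.*

*Proof.* **Are the probabilities valid?** For large $T$, $q$ is a distribution with $q_i\ge g_i/2$. Let $K>0$ bound the third derivatives of $g$. For every $y$,

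$$0\le g_i(x-ye_i)\le g_i(x)-yg_{ii}(x)+Ky^2/2,$$

so $g_i\ge g_{ii}^2/(2K)$. If $p_i\le2\epsilon$, then $\nu p_i\le q_i$ by definition. Otherwise $g_{ii}>8\epsilon^2$, so $q_i\ge16\epsilon^4/K$. This exceeds $\nu p_i$ for large $T$, because $p_i$ is bounded and $\nu\to0$.

**One round.** Condition on the past and on $r_t$. Arm $i$ is labeled with probability $\nu p_i$. Taylor's theorem, $g_{ii}\ge0$ and $|r_{t,i}-\frac12|\le\frac12$ give

$$\mathbb E\,g(x_t)-g(x_{t-1})\le\frac1L\sum_ig_i\Big(r_{t,i}-\frac12\Big)+\frac1T\sum_i\frac{g_{ii}}{8p_i}+O\Big(\frac{\eta}{T\epsilon^2}\Big).$$

We also have

$$\frac cL\,\mathbb E|O_t|=\frac1T\sum_ip_i,\qquad\frac1L\sum_i(g_i-q_i)r_{t,i}\le\frac{2k\nu\epsilon}{L}=\frac{2k\epsilon}{cT}.$$

Our choice of $p$ gives $\sum_i(p_i+g_{ii}/(8p_i))\le F(\nabla^2g)+k\epsilon$. By the reverse of (4),

$$g(x_{t-1})+\frac1TF\big(\nabla^2g(x_{t-1})\big)\le f(s_{t-1},x_{t-1})+O(T^{-3/2}).$$

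Adding these relations proves the claim for one round. Summing over rounds completes the proof. □

Whatever potentials are used, the update satisfies $L\,\mathbb E\,x_{T,j}=\mathbb E\sum_t(r_{t,j}-\frac12)$. Therefore

$$\frac{\mathrm{Regret}_T}{L}\le\mathbb E\left[\max_jx_{T,j}+\frac1L\sum_{t=1}^T\Big(\frac12-r_{t,A_t}+c|O_t|\Big)\right].\tag{6}$$

We now define the recursion. Fix an integer $M\ge1$, and put $\delta=1/M$ and $b=\delta^{1/8}$. Let $Z$ be a standard Gaussian vector in $\mathbb R^k$, and let $Z^p$ have coordinates $Z_i/(2\sqrt{p_i})$. Set $W_0(x)=\max_ix_i$ and

$$W_{n+1}(x)=\min_{p\in[b,1/b]^k}\Big\{\delta\sum_ip_i+\mathbb E\,W_n\big(x+\sqrt\delta Z^p\big)\Big\}.\tag{7}$$

By induction, $W_n$ is nondecreasing in each coordinate and satisfies $W_n(x+y\mathbf 1)=W_n(x)+y$. It is therefore 1-Lipschitz in the maximum norm.

It is also convex. In the variables $\sigma_i=1/(2\sqrt{p_i})$, the objective in (7) is jointly convex in $(x,\sigma)$, and $\sigma$ ranges over a box. The objective is strictly convex in $\sigma$, so the minimizer is unique and continuous in $x$.

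Using these minimizers on successive intervals of length $\delta$ gives an admissible control in (1). Hence

$$C_k\le W_M(0).\tag{8}$$

**Lemma 3** (The Recursion Is Achievable). *For every $M$, the minimax BwCRO regret over reactive environments satisfies $\limsup_TR_T/L\le W_M(0)$.*

*Proof.* We may assume that $M$ divides $T$, since the leftover rounds cost at most $M$. Fix $\gamma>0$ and split the horizon into $M$ equal blocks.

Suppose that the block with $s\in[n\delta,(n+1)\delta]$ starts in state $x$. Let $p^*$ attain (7) at $x$. During this block, run Algorithm 1 with

$$f(s,y)=(s-n\delta)\sum_ip_i^*+\mathbb E\,W_n\big(y+\sqrt{s-n\delta}\,Z^{p^*}+\gamma Z'\big),$$

where $Z'$ is an independent copy of $Z$. Gaussian smoothing makes $f$ a potential, with bounds depending only on $k$, $M$ and $\gamma$. By the heat equation,

$$\partial_sf=\sum_i\Big(p_i^*+\frac{f_{ii}}{8p_i^*}\Big)\ge F(\nabla^2f),$$

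so $f$ is a supersolution. At the two ends of the block,

$$\begin{aligned}
f((n+1)\delta,x)&\le W_{n+1}(x)+\gamma\,\mathbb E\|Z\|_\infty&&\text{since }W_n\text{ is 1-Lipschitz},\\
f(n\delta,\cdot)&\ge W_n&&\text{by Jensen's inequality}.
\end{aligned}$$

Applying Lemma 2 to each block and using (6), we obtain

$$\mathrm{Regret}_T/L\le W_M(0)+M\gamma\,\mathbb E\|Z\|_\infty+k\epsilon(1+2/c)+o(1)$$

uniformly over environments. Let $T\to\infty$, and then let $\gamma,\epsilon\to0$. □

**Lemma 4** (The Recursion Is Almost a Subsolution). *For every $M$ there is a subsolution $f$ on $[0,1]$ with $f(0,x)\le\max_ix_i$ and $f(1,0)\ge W_M(0)-K_kM^{-1/8}$, where $K_k$ depends only on $k$.*

*Proof.* For each fixed $p$, (7) gives an inequality that survives averaging over translations of $x$. We use this to smooth $W_n$. All implied constants below depend only on $k$.

**Smoothing.** Let $V_n(x)=\mathbb E\,W_n(x+bZ)$. This function is smooth and convex, and its gradient lies in the simplex. Gaussian integration by parts shows that its derivatives of order $j\in\{2,3,4\}$ are $O(b^{1-j})$, and that $(V_n)_{ii}\le1/b$.

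Jensen's inequality and the choice $p=\mathbf 1$ give $0\le W_1-W_0\le O(\sqrt\delta)$. The map in (7) is nonexpansive in the supremum norm, so $\|W_{n+1}-W_n\|_\infty=O(\sqrt\delta)$ for all $n$. Differentiating the Gaussian kernel twice gives

$$\|\nabla^2V_{n+1}-\nabla^2V_n\|_\infty=O(\sqrt\delta/b^2)=O(b^2).\tag{9}$$

**The differential inequality.** For every $x$ and every $p\in[b,1/b]^k$,

$$\begin{aligned}
V_{n+1}(x)&\le\delta\sum_ip_i+\mathbb E\,V_n\big(x+\sqrt\delta Z^p\big)&&\text{by averaging (7)}\\
&\le V_n(x)+\delta\sum_i\Big(p_i+\frac{(V_n)_{ii}(x)}{8p_i}\Big)+O(\delta^2b^{-5})&&\text{by Taylor's theorem}.
\end{aligned}$$

Here the odd Gaussian moments vanish, and the fourth-order remainder is $O(b^{-3}(\delta/b)^2)$.

Choose $p_i=\max\{b,\sqrt{(V_n)_{ii}(x)/8}\}$, which lies in $[b,1/b]$. Since $\delta b^{-5}=b^3\le b$, we get

$$\frac{V_{n+1}-V_n}{\delta}\le F(\nabla^2V_n)+O(b).$$

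**Conclusion.** Define $V(s,\cdot)$ by linear interpolation between the functions $V(n\delta,\cdot)=V_n$. This is a potential. By (9) and the square-root continuity of $F$, we have $\partial_sV\le F(\nabla^2V)+O(b)$. Also $V_0\le W_0+O(b)$ and $V_M\ge W_M$. For a large enough constant $K$, the function $f=V-Kb(1+s)$ has the required properties. □

*Proof of Theorem 1.* Take $f$ from Lemma 4. Let $p$ be any admissible control in (1), and let $X_i(t)=\int_0^tdB_i/(2\sqrt{p_i})$. By Itô's formula, the process

$$f(1-t,X(t))+\int_0^t\sum_ip_i$$

has drift $-\partial_sf+\sum_i(p_i+f_{ii}/(8p_i))\ge0$ and a martingale part with bounded integrand. It follows that $f(1,0)\le C_k$. Together with (8), this gives

$$W_M(0)-K_kM^{-1/8}\le f(1,0)\le C_k\le W_M(0).$$

Lemma 1 applies to the stronger learner and the smaller class of environments. Lemma 3 applies to the weaker learner and the larger class. Letting $\theta\to1$, in every version of the problem we have

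$$f(1,0)\le\liminf_{T\to\infty}R_T/L\le\limsup_{T\to\infty}R_T/L\le W_M(0).$$

Letting $M\to\infty$ completes the proof. □

### A.2 PROOF OF THEOREM 2

*Proof.* Theorem 1 and Lemma 1 show that $C_k\ge f(1,0)$ for every subsolution with $f(0,\cdot)\le\max$. Theorem 1, Lemma 2 and (6) show that $C_k\le f(1,0)$ for every supersolution with $f(0,\cdot)\ge\max$. We construct both from one family.

**The one-dimensional profile.** Define

$$G(z)=\frac z2+\frac{1+z\arctan z}{\pi},\qquad a(z)=\frac1{\pi(1+z^2)}.$$

Differentiation gives

$$G'(z)=\frac12+\frac1\pi\Big(\arctan z+\frac z{1+z^2}\Big),\qquad G''=2\pi a^2,\qquad G-zG'=a.$$

Thus $G'$ increases from $0$ to $1$, and $G'(z)+G'(-z)=1$. For $z\ne0$ we have $G(z)-z_+=(1-|z|\arctan(1/|z|))/\pi$, so $z_+\le G(z)\le z_++1/\pi$.

Substituting $z=-\cot(\varphi/2)$ gives $G'(z)=(\varphi-\sin\varphi)/(2\pi)$ and $a(z)=(1-\cos\varphi)/(2\pi)$. Hence

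$$u(v)=\min_z\{G(z)-vz\},\qquad0<v<1.\tag{10}$$

**The family.** For $m\in[1,k)$ and $\ell>0$, let

$$\Psi_m(\ell,x)=\min_{\lambda\in\mathbb R}\Big\{\lambda+\frac\ell m\sum_iG\Big(\frac{x_i-\lambda}\ell\Big)\Big\}.$$

At the minimizer, the numbers $z_i=(x_i-\lambda)/\ell$ satisfy $\sum_iG'(z_i)=m$. Put $a_i=a(z_i)$ and $\beta_i=a_i^2/\sum_ja_j^2$. Implicit differentiation gives $\partial\lambda/\partial x_j=\beta_j$, and

$$\partial_i\Psi_m=\frac{G'(z_i)}m,\qquad\partial_{ij}\Psi_m=\frac{2\pi a_i^2}{m\ell}\big(\mathbf 1\{i=j\}-\beta_j\big),\qquad\partial_\ell\Psi_m=\frac1m\sum_ia_i.$$

The bounds on $G$, the choice $\lambda=\max_ix_i$, and (10) give

$$\Psi_1(\ell,x)\ge\max_ix_i,\qquad\Psi_m(\ell,x)\le\max_ix_i+\frac{k\ell}\pi,\qquad\Psi_m(\ell,0)=\frac{\ell k}m\,u\Big(\frac mk\Big).\tag{11}$$

For $\rho,\tau>0$, set

$$\ell(s)=\Big(\frac{9\pi m\rho^2(s+\tau)^2}4\Big)^{1/3},\qquad f(s,x)=\Psi_m(\ell(s),x).$$

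**Is $f$ a potential?** It is smooth and convex in $x$, its gradient lies in the simplex, and $\partial_sf$ and $\nabla^2f$ are bounded. For the remaining conditions it suffices to bound the first derivatives of $\log a_i$, since these control the derivatives of $a_i$ and $\beta_i$.

We have $(\log a)'(z)=-2z/(1+z^2)$ and $|\partial z_i/\partial x_j|\le1/\ell$, which handles the $x$-derivatives. Next, $\partial_\ell z_i=-(z_i-\sum_j\beta_jz_j)/\ell$. Let $h=\min_j\sqrt{1+z_j^2}$. Then $\beta_j\le h^4/(1+z_j^2)^2$, so $\beta_j|z_j|\le h\le\sqrt{1+z_i^2}$. It follows that $|\partial_\ell\log a_i|\le2(k+1)/\ell$, as required.

**Comparing the two sides of the equation.** Since $\ell'=\rho\sqrt{\pi m/\ell}$,

$$\partial_sf=\sqrt{\frac\pi{m\ell}}\;\rho\sum_ia_i,\qquad F(\nabla^2f)=\sqrt{\frac\pi{m\ell}}\sum_ia_i\sqrt{1-\beta_i}.$$

We claim that

$$\sum_ia_i-\frac1\pi\le\sum_ia_i\sqrt{1-\beta_i}\le\sqrt{1-\frac1k}\,\sum_ia_i.\tag{12}$$

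The left inequality follows from $\sqrt{1-\beta_i}\ge1-\beta_i$ and $a_i\le1/\pi$. For the right inequality, Cauchy–Schwarz bounds the square of the middle term by $(\sum_ia_i)\sum_ia_i(1-\beta_i)$. The sequences $a_i$ and $\beta_i$ have the same order, so Chebyshev's sum inequality gives $\sum_ia_i\beta_i\ge\frac1k\sum_ia_i$.

**Upper bound.** Take $m=1$ and $\rho=\sqrt{1-1/k}$. By (12), $f$ is a supersolution. Using (11) and letting $\tau\to0$ proves the upper bound in (2).

**Lower bound.** Take $\rho=1$. By (11) and (12), the function

$$f(s,x)-\frac{\ell(s)}{\pi m}-\frac{k\ell(0)}\pi$$

is a subsolution that starts below $\max_ix_i$. Letting $\tau\to0$ proves the lower bound in (2).

**Two arms.** If $k=2$ and $m=1$, then $z_2=-z_1$ and $\beta_1=\beta_2=1/2$. With $\rho=1/\sqrt2$, the function $f$ solves $\partial_sf=F(\nabla^2f)$ exactly, and so does $f-2\ell(0)/\pi$. The first starts above the maximum and the second starts below it. Letting $\tau\to0$ gives

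$$C_2=(9\pi/8)^{1/3}\cdot2u(1/2)=(3/\pi)^{2/3}.$$

**Many arms.** By (10), at $v=G'(z)$ we have $u'(v)=-z$, so $(u')^2\le1/(\pi u)$. Integrating from $u(0)=0$ gives

$$u(v)\le\Big(\frac{9v^2}{4\pi}\Big)^{1/3},$$

which proves the upper bound in (3).

For $v\le1/2$, let $\varphi\le\pi$ be its cycloid parameter and put $y=(12\pi v)^{1/3}$. Since $\varphi-\sin\varphi\le\varphi^3/6$, we have $y\le\varphi$. Therefore

$$u(v)\ge\frac{1-\cos y}{2\pi}\ge\Big(\frac{9v^2}{4\pi}\Big)^{1/3}\Big(1-\frac{(12\pi v)^{2/3}}{12}\Big).$$

For $k\ge3$, choose $m=k^{1/4}$, so that $m/k\le1/2$. Then (2) gives

$$C_k\ge\Big(\frac{81k}{16}\Big)^{1/3}-\left[\Big(\frac{81}{16}\Big)^{1/3}\frac{(12\pi)^{2/3}}{12}+\Big(\frac9{4\pi^2}\Big)^{1/3}\right]k^{-1/6}.$$

The bracket is less than $1.61+0.62<2.3$. For $k=2$, the lower bound in (3) follows from the exact value of $C_2$. □

### A.3 PROOF OF THEOREM 3

*Proof.* **(a) Labels scheduled in advance.** Let $M$ be the odd member of $\{N+1,N+2\}$. Draw independent fair signs $\xi_1,\dots,\xi_M$, and let $S$ be the sign of their sum. In a round preceded by exactly $n$ labels, set

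$$r_{t,1}=\frac{1+\xi_{n+1}}2,\qquad r_{t,2}=\frac{1-\xi_{n+1}}2.$$

This is an equal mixture of two reactive environments, obtained by conditioning the signs on $S=1$ and on $S=-1$. We compare with arm 1 in the first and with arm 2 in the second.

The current sign has never been observed, so the learner earns $1/2$ per round in expectation. The schedule is independent of the signs, so the comparison arm earns $\frac12+\frac12\mathbb E[\xi_1S]$ per round. Wallis' inequality gives

$$\mathbb E[\xi_1S]=2^{-(M-1)}\binom{M-1}{(M-1)/2}\ge\sqrt{\frac2{\pi M}}.$$

One of the two environments therefore forces regret at least

$$cN+\frac T{\sqrt{2\pi(N+2)}}\ge\min_{y>0}\Big\{cy+\frac T{\sqrt{2\pi y}}\Big\}-2c=\frac32\pi^{-1/3}L-2c.$$

**(b) Stationary rewards.** This is the standard calculation for choosing between two treatments; see Hirano and Porter [2009]. Let $n$ be the even integer nearest to $(0.085T/c)^{2/3}$. Label each arm $n/2$ times and commit to the larger sample mean. If the gap is $\Delta$ and the error probability is $P$, the regret is at most

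$$cn+n\Delta/2+T\Delta P.$$

It suffices to bound this along sequences of instances for which $\sqrt n\Delta\to z\in[0,\infty]$ and the two reward variances converge.

If $z=\infty$, Hoeffding's inequality gives $P\le e^{-n\Delta^2/2}$, so the last term is $o(L)$. The middle term is at most $2cn$, because $c\ge1/4$.

If $z<\infty$, the middle term is $o(L)$. The difference of the sample means has variance at most $1/n$. The central limit theorem, or Chebyshev's inequality if both variances tend to zero, gives

$$T\Delta P\le\big(z\Pr(Z_1>z)+o(1)\big)\frac T{\sqrt n}\le(0.17+o(1))\frac T{\sqrt n}=(2+o(1))cn.$$

In both cases the regret is at most $(3+o(1))cn\le(0.58+o(1))L$. □

## References

Karun Adusumilli. How to sample and when to stop sampling: The generalized Wald problem and minimax policies. arXiv:2210.15841, 2022.

Jean-Yves Audibert and Sébastien Bubeck. Regret bounds and minimax policies under partial monitoring. *Journal of Machine Learning Research*, 11, 2010.

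Nicolò Cesa-Bianchi, Gábor Lugosi, and Gilles Stoltz. Minimizing regret with label efficient prediction. *IEEE Transactions on Information Theory*, 51, 2005.

Thomas M. Cover. Behavior of sequential predictors of binary sequences. *Fourth Prague Conference on Information Theory*, 1965.

Bernard De Meyer. Repeated games, duality and the central limit theorem. *Mathematics of Operations Research*, 21, 1996.

Nadejda Drenska and Robert V. Kohn. Prediction with expert advice: A PDE perspective. *Journal of Nonlinear Science*, 30, 2020.

Michael O. Harding and Kirthevasan Kandasamy. Balancing performance and costs in best arm identification. arXiv:2505.20583, 2025.

Keisuke Hirano and Jack R. Porter. Asymptotics for statistical treatment rules. *Econometrica*, 77, 2009.

Vladimir A. Kobzar, Robert V. Kohn, and Zhilei Wang. New potential-based bounds for prediction with expert advice. *COLT*, 2020.

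David Krueger, Jan Leike, Owain Evans, and John Salvatier. Active reinforcement learning: Observing rewards at a cost. *NeurIPS FILM workshop*, 2016.

Nicolai V. Krylov. Approximating value functions for controlled degenerate diffusion processes by using piece-wise constant policies. *Electronic Journal of Probability*, 4, 1999.

Jean-François Mertens and Shmuel Zamir. The normal distribution and repeated games. *International Journal of Game Theory*, 5, 1976.

Sebastian Schulze and Owain Evans. Active reinforcement learning with Monte-Carlo tree search. arXiv:1803.04926, 2018.

Yevgeny Seldin, Peter Bartlett, Koby Crammer, and Yasin Abbasi-Yadkori. Prediction with limited advice and multiarmed bandits with paid observations. *ICML*, 2014.

Taira Tsuchiya and Shinji Ito. A simple and adaptive learning rate for FTRL in online learning with minimax regret of $\Theta(T^{2/3})$ and its application to best-of-both-worlds. *NeurIPS*, 2024.

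Aaron D. Tucker, Caleb Biddulph, Claire Wang, and Thorsten Joachims. Bandits with costly reward observations. *UAI*, 2023.

Juan Luis Vázquez. *Smoothing and Decay Estimates for Nonlinear Diffusion Equations*. Oxford University Press, 2006.

Shmuel Zamir. On repeated games with general information function. *International Journal of Game Theory*, 2, 1973.

Julian Zimmert and Tor Lattimore. Connections between mirror descent, Thompson sampling and the information ratio. *NeurIPS*, 2019.
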